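\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\tooth}{\mathsf{tooth}}
\newcommand{\dat}{\mathsf{data}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\near}{\mathsf{near}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\dia}{\lozenge}

\begin{document}
\title{Absorption, Universality and Entropy in\\ Dynamic Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Klein and Rendsvig showed that product update with a suitable action model
is a topological dynamical system on the Stone space of a compact modal
logic. This paper proves a converse. Fix the logic $S5$ with finitely many,
but at least two, agents and a finite, non-empty set of atoms. We show that
a dynamical system is zero-dimensional if, and only if, some such update on
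the full $S5$ space contains a copy of it that every orbit enters in finite
time. The action models used have postconditions and are in general
infinite. The entry time cannot in general be bounded. Finite action models
for two agents suffice for invertible effective systems, provided one adds
a fixed point, lets the atoms depend on the system, and asks only that
orbits be asymptotic to the copy. Hence the finite entropies of finite
two-agent updates, over all finite sets of atoms, are exactly the
non-negative $\Sigma_2$ reals. We also show that a single public
announcement contains every zero-dimensional system as a subsystem.
\end{abstract}

\section{Introduction}

In dynamic epistemic logic, an informational event is described by an action
model, and its effect on a Kripke model is computed by product update
\cite{BM04,BEK06}. Repeating one event yields a sequence of Kripke models,
and one may ask whether this sequence settles, cycles or does something more
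intricate \cite{Benthem11,Sadzik}.

Topological dynamics asks the same of the orbits of a continuous map on a
compact metrizable space. It also has invariants that describe all orbits
at once, such as the set of recurrent points, the invariant measures and
the topological entropy.

Answering a challenge of van Benthem \cite{Benthem11}, Klein and Rendsvig
made these notions available for product update. Their main theorem
\cite[Thm.~1]{KR17}, see also \cite{KRmetrics,KR20}, may be put as follows.
\begin{quote}
\textbf{The Klein--Rendsvig theorem.} For a compact modal logic, every
saturated space of pointed Kripke models modulo logical equivalence is
compact and metrizable, and the \emph{clean maps} that action models induce
on it are continuous.
\end{quote}
The theorem leaves open \emph{which} dynamical systems arise. Selected
orbits are known to be complicated: they can emulate Turing machines and
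cellular automata \cite{BA11,KR20,LPS18}, be recurrent without being
periodic \cite{KR17}, and follow any prescribed sequence of truth values
\cite{ADW18,Yamada}. These constructions start from well-formed inputs. A
saturated space also contains all the ill-formed ones, and their orbits
contribute to every global invariant. To prescribe such invariants, one has
to control them as well. We know of no earlier realization result for
product update that does so.

This paper does so for multi-agent $S5$, and thereby extends the
Klein--Rendsvig theorem to a characterization: up to a finite initial
segment of each orbit, its systems are exactly the zero-dimensional
ones.\medskip

Section~\ref{sec:spaces} fixes the setting: $S5$ with at least two agents
and a finite, non-empty set of atoms. Section~\ref{sec:codes} encodes the
points of a zero-dimensional system as Kripke models, and shows that a model
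which is not a code is exposed by a single finite walk.
Section~\ref{sec:main} builds an infinite action model that advances codes
and eventually resets everything else. This gives the main result,
Theorem~\ref{thm:main}. It follows that every entropy and every metrizable
Choquet simplex of invariant measures occurs, already for two agents and
one atom. Section~\ref{sec:finite} turns to finite action models. One public
announcement contains all zero-dimensional systems as subsystems, and with
sufficiently many atoms, an asymptotic form of the main result holds for
invertible effective systems with a fixed point added.
Section~\ref{sec:transient} shows that the initial segments in
Theorem~\ref{thm:main} can in general be neither removed nor bounded.
Section~\ref{sec:discussion} lists open questions. Related work is discussed
where it is used.

\begin{remark}
Unless the contrary is stated, action models may have postconditions and
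countably many actions, as in \cite{KR17}.
\end{remark}

\begin{remark}
We assume the basics of modal logic \cite{BRV} and of topological dynamics
\cite{Walters}. Further results from the literature are stated when needed.
\end{remark}

\section{Modal Spaces and Their Subsystems}\label{sec:spaces}

Fix a set $I=\{0,\dots,m-1\}$ of \textbf{agents}, $m\geq2$, and a finite set
$\Phi$ of \textbf{atoms} with $p\in\Phi$. Integers used as agents are read
modulo $m$. The language $\mathcal L$ has the Boolean connectives and a
diamond $\dia_i$ for each agent. A \textbf{model} is a countable pointed
Kripke model whose relations $\sim_i$ are equivalence relations. Its
designated state is its \textbf{root}, and the classes of $\sim_i$ are the
\textbf{cells} owned by $i$, or $i$-cells. We often specify equivalence
relations by listing cells. An element in no listed $i$-cell is then alone
in its $i$-cell. A \textbf{walk} is a finite sequence
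$s_0\sim_{i_1}s_1\sim_{i_2}\cdots\sim_{i_n}s_n$, with the agents recorded.
Its steps may stand still.

The \textbf{modal space} $\X$ consists of all models modulo modal
equivalence.\footnote{To obtain a set, draw all states from a fixed infinite
set closed under pairing. We use the same letter for a model and its class.}
Write $x\equiv_n x'$ if $x$ and $x'$ agree on all formulas of modal depth at
most $n$. There are finitely many $\equiv_n$-classes, called
\textbf{$n$-types}, and we identify each with a formula of depth at most $n$
that defines it. The $n$-type of a model depends only on the submodel of
states within $n$ steps of the root. The types form a basis of the
\textbf{Stone topology}, which is induced by the metric
$d(x,x')=\sup\{2^{-n}:x\not\equiv_n x'\}$, with $\sup\emptyset=0$. In the
terminology of \cite{KR17}, $\X$ is the saturated modal space of the compact
logic $S5$. In particular, $\X$ is compact.

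An \textbf{action model} $\Sigma$ consists of a countable set of actions, a
relation on it for each agent, a set of \textbf{designated} actions, and for
each action $\sigma$ a \textbf{precondition} $pre(\sigma)\in\mathcal L$ and
a \textbf{postcondition}, which assigns truth values to some atoms. The
\textbf{product update} $x\otimes\Sigma$ has as states the pairs
$(s,\sigma)$ with $s\vDash pre(\sigma)$. They are related componentwise, and
$(s,\sigma)$ has the valuation of $s$, overwritten by the postcondition of
$\sigma$. Its root pairs the root of $x$ with the designated action
executable there. The map $x\mapsto x\otimes\Sigma$ on $\X$ is
\textbf{clean} \cite{KR17} if there are only finitely many preconditions up
to equivalence, exactly one designated action is executable at each root,
and products of models are models. The last condition holds whenever $\Sigma$
is an \textbf{$S5$ action model}, i.e., has equivalence relations. A clean
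map is \textbf{finite} if $\Sigma$ can be chosen finite.

A \textbf{system} $(Y,T)$ is a non-empty compact metrizable space with a
continuous map $T:Y\to Y$. It is \textbf{zero-dimensional} if $Y$ has a
basis of clopen sets.

\begin{definition}
An \textbf{embedding} of $(Y,T)$ in a system $(\X,f)$ is a continuous
injection $e:Y\to\X$ with $f\circ e=e\circ T$. It is \textbf{absorbing} if
for every $x\in\X$ there is an $N$ with $f^N(x)\in e(Y)$. It is
\textbf{attracting} if for every $x\in\X$ there are $N$ and $y\in Y$ with
$d(f^{N+n}(x),e(T^ny))\to0$ as $n\to\infty$.
\end{definition}

Embeddings in other systems are defined in the same way. Absorbing
embeddings are attracting, and either kind determines the limit behavior of
the whole space:

\begin{proposition}\label{prop:transfer}
Let $e$ be an attracting embedding of $(Y,T)$ in $(\X,f)$. The
$\omega$-limit sets, recurrent points and invariant Borel probability
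measures of $f$ are exactly the $e$-images of those of $T$. The two maps
have the same topological entropy.
\end{proposition}

\begin{proof}
The map $e$ is a homeomorphism onto the closed set $e(Y)$, and asymptotic
orbits have the same limit set. This gives the claim on limit sets. A
recurrent point lies in its own limit set, hence in $e(Y)$. By Poincar\'e
recurrence, every invariant measure is thus carried by $e(Y)$. The
variational principle gives the last claim.\qed
\end{proof}

\section{Codes and Probes}\label{sec:codes}

Fix a zero-dimensional system $(Y,T)$ and clopen sets $U_1,U_2,\dots$ that
separate the points of $Y$. We record in a model the times at which an orbit
visits each of these sets.

\begin{definition}
The \textbf{comb} is the frame with root $v_0$ and the following cells:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
W_n=\{v_n,v_{n+1},l_n\} & (n\geq0), & \text{owned by }n,\\
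S_n=\{v_n,v_{n+1},t_{n,0}\} & (n<0), & \text{owned by }n,\\
D_{n,j}=\{t_{n,j},t_{n,j+1},l_{n,j}\} & (n<0,\ j\geq0), & \text{owned by }n+j+1.
\end{array}
\]
The \textbf{code} $E(y)$ of $y\in Y$ is the model on the comb in which $p$
holds at $v_n$ iff $n$ is odd, at $t_{n,j}$ iff $n+j$ is odd, at no $l_n$,
and at $l_{n,j}$ iff $T^jy\in U_{-n}$.
\end{definition}

Each state lies in one listed cell or in two with consecutive owners, so the
definition makes sense. The cells $S_n$ form a spine, from which the teeth
$D_{n,0},D_{n,1},\dots$ branch off. The cells $W_n$ form a wire. It stores
nothing and will be used to report errors. Call the states $l_n$ and
$l_{n,j}$ \textbf{leaves}.

We need formulas $\leaf$ and $\tooth$ such that, in every code, $\leaf$
holds exactly at the leaves, while $\tooth$ holds at every $t_{n,j}$ and at
no $v_n$ with $n<0$.
\begin{itemize}
\item If $|\Phi|\geq3$, let them be two further atoms, made true in codes
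exactly at the leaves and exactly at the $t_{n,j}$, respectively. Put $k=0$.
\item Otherwise, let $\leaf$ say that $\dia_ip\wedge\dia_i\neg p$ holds for
at most one $i$, and let $\tooth=\bigvee_i\dia_i\leaf$. These work because
$p$ takes both values in every listed cell. Put $k=2$.
\end{itemize}
All remaining atoms are false in codes. In both cases, $\leaf$ and $\tooth$
have depth at most $k$.

For $h=t_{n,j}$ or $h=v_n$ with $n<0$, let $\varphi_h$ be the conjunction of
$\neg\leaf$ with those of $p,\neg p,\tooth,\neg\tooth$ that hold at $h$.
This formula does not depend on $y$. In every cell containing $h$, it holds
at $h$ only. Moreover, $v_n$ and $v_{n+1}$ always differ on $p$, and no cell
has two leaves. Hence codes are \textbf{rigid}: distinct states in one cell
have distinct $k$-types.

\begin{lemma}\label{lem:E}
The map $E:Y\to\X$ is continuous and injective.
\end{lemma}

\begin{proof}
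Only finitely many states lie within a given number of steps of $v_0$, and
the valuation at each is locally constant in $y$. So $E$ is continuous. For
$n<0$, the formula
\[
\dia_{-1}(\varphi_{v_{-1}}\wedge\cdots\wedge\dia_{n+1}(\varphi_{v_{n+1}}\wedge
\dia_n(\varphi_{t_{n,0}}\wedge\dia_{n+1}(\leaf\wedge p)))\cdots),
\]
which for $n=-1$ begins with $\dia_n$, holds in $E(y)$ iff $y\in U_{-n}$. So
$E$ is injective.\qed
\end{proof}

An action can keep track of one walk through a model, but cannot compare two
different walks. In $S5$, however, a walk may turn back and explore another
branch, and this is enough to recognize codes.

\begin{definition}
A \textbf{probe} of length $n$ is a walk
$s_0\sim_0s_1\sim_1\cdots\sim_{n-1}s_n$ from the root. Its \textbf{trace} is
the word of the $(k+1)$-types of $s_0,\dots,s_n$. A non-empty word of
$(k+1)$-types is \textbf{legal} if it is the trace of a probe in some code,
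and \textbf{illegal} otherwise.
\end{definition}

In particular, a single type is legal iff it is the type of the root of a
code. That a model has a probe with a given trace is expressed by a formula.

\begin{proposition}\label{prop:probe}
If every probe in $x$ has a legal trace, then $x$ is bisimilar to a code.
\end{proposition}

\begin{proof}
Let $\pi$ be a walk from the root of $x$. A \emph{copy} of $\pi$ in a code
is a walk from $v_0$ with the same agents and the same $(k+1)$-types. By
rigidity, a code contains at most one copy. Let $Y_\pi$ be the set of $y$
such that $E(y)$ contains one. It is closed by Lemma~\ref{lem:E}.

The set $Y_\pi$ is non-empty. Indeed, inserting stationary steps turns $\pi$
into a probe, which by assumption has a copy in some code. By rigidity, the
inserted steps are stationary in the copy too, and may be deleted.

Given walks $\pi_1,\dots,\pi_r$ from the root, let $\pi$ traverse each of
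them in turn, forwards and then backwards. By rigidity, a copy of $\pi$
retraces its steps whenever $\pi$ does, and so returns to $v_0$ after each
round trip. Thus $Y_\pi\subseteq Y_{\pi_1}\cap\dots\cap Y_{\pi_r}$. By
compactness, some $y$ lies in all the sets $Y_\pi$.

Relate the endpoint $s$ of each walk $\pi$ from the root of $x$ to the
endpoint $h$ of its copy in $E(y)$. Related states have the same
$(k+1)$-type. If $s\sim_is'$, extend $\pi$ by this step. The copy of the
extension extends the copy of $\pi$, which proves the forth condition. If
$h\sim_ih'$, let $\theta$ be the $k$-type of $h'$. Then
$s\vDash\dia_i\theta$, so some $s'\sim_is$ has $k$-type $\theta$. By the
forth condition, $s'$ is related to a state of $k$-type $\theta$ in the
$i$-cell of $h$. By rigidity, that state is $h'$.\qed
\end{proof}

\section{Clean Maps with Prescribed Limit Behavior}\label{sec:main}

Fix $y_0\in Y$. The action model below shifts the teeth by one position. At
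the same time, it runs all probes and writes each of them out as a copy of
the wire. On a code, these copies are bisimilar, so the testing has no
visible effect. An illegal probe leaves a mark, which a shorter probe finds
in the next round. Once the root sees a fault, the model is replaced by
$E(y_0)$. The plan of detecting faults and then resetting is borrowed from
self-stabilizing algorithms \cite{APVD}. Propagating error symbols are used
for maps on Cantor space in \cite[Prop.~22]{GHRS}.

Say that an action \textbf{imitates} a state of the comb if its
postcondition gives all atoms the values they have at that state in codes.
The value of $p$ is specified separately for leaves. The $S5$ action model
$\Sigma$ has three kinds of actions.

\paragraph{Test actions.} Let $\tau=\theta_0\dots\theta_n$ be a word of
$(k+1)$-types with $\theta_0$ legal. There is an action $[\tau]$ with
precondition $\theta_n$ that imitates $v_n$. If $n\geq1$, there is also an
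action $[\tau]^*$ with precondition $\theta_n$ that imitates $l_{n-1}$ and
makes $p$ true iff $\tau$ is illegal. Agent $n$ owns the cell
\[
\{[\tau]\}\cup\{[\tau\theta],[\tau\theta]^*:\theta\text{ a }(k+1)\text{-type}\}.
\]

\paragraph{Shift actions.} For $h=t_{n,j}$ or $h=v_n$ with $n<0$, there is
an action $\hat h$ with precondition $\varphi_h$ that imitates $h$. Two
actions $l_{n,j}^+$ and $l_{n,j}^-$ imitate $l_{n,j}$, making $p$ true and
false, respectively. Their preconditions are
\[
\varphi_{t_{n,j+1}}\wedge\dia_{n+j+2}(\leaf\wedge p)\qquad\text{and}\qquad
\varphi_{t_{n,j+1}}\wedge\neg\dia_{n+j+2}(\leaf\wedge p).
\]
For each cell $S_n$ or $D_{n,j}$, the test and shift actions imitating its
members form a cell with the same owner. Thus the cell for $S_{-1}$ consists
of $\hat v_{-1}$, $\hat t_{-1,0}$ and all $[\theta]$ with $\theta$ legal.

\paragraph{Reset actions.} Add a disjoint copy of the comb. Each of its
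elements $\tilde h$ has precondition $\top$ and gives all atoms their values
at $h$ in $E(y_0)$. Add to every cell of $\tilde v_0$ an action $\rho$ with
the same postcondition, whose precondition is the disjunction of the illegal
types.\medskip

The designated actions are $\rho$ and the $[\theta]$ with $\theta$ legal.
Exactly one of them is executable at any state, and all preconditions have
depth at most $k+1$. So $\Sigma$ induces a clean map $f$ on $\X$.

\begin{proposition}\label{prop:shift}
For every $y\in Y$, $f(E(y))=E(Ty)$.
\end{proposition}

\begin{proof}
Let $G$ consist of the following states of $E(y)\otimes\Sigma$: the pairs
$(h,\hat h)$; the pairs $(t_{n,j+1},l_{n,j}^\pm)$ with the executable sign;
and the pairs $(s_n,[\tau])$ and, if $n\geq1$, $(s_n,[\tau]^*)$, where
$s_0,\dots,s_n$ is a probe with trace $\tau$. Send each pair to the state
imitated by its action. This sends the root to $v_0$.

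As a map to $E(Ty)$, it preserves atoms. Indeed, $l_{n,j}^+$ is executable
at $t_{n,j+1}$ iff $T^{j+1}y\in U_{-n}$, and every $[\tau]^*$ occurring in
$G$ has $\tau$ legal. It remains to see that the $i$-cell of each
$(s,\sigma)\in G$ is contained in $G$ and is sent onto an $i$-cell. There
are three cases.

If $\sigma$ is in no listed $i$-cell, the same is true of the state it
imitates. As $pre(\sigma)$ holds at no other state of the $i$-cell of $s$,
the $i$-cell of $(s,\sigma)$ is a singleton as well.

Suppose the $i$-cell of $\sigma$ is the one for $S_n$ or $D_{n,j}$. Then the
$i$-cell of $s$ is that same $S_n$ or $D_{n,j}$. In it, each $\hat h$ of the
action cell is executable at $h$ only. In $D_{n,j}$, exactly one
$l_{n,j}^\pm$ is executable, and at $t_{n,j+1}$ only. In $S_{-1}$, exactly
one $[\theta]$ is executable, and at $v_0$ only, because legal types imply
$\neg p$. So the product cell consists of three pairs from $G$, one for each
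member of the comb cell.

Otherwise, the $i$-cell of $(s,\sigma)$ is the $n$-cell of some
$(s_n,[\tau])\in G$, with $\tau$ the trace of a probe $s_0,\dots,s_n$. By
rigidity, $[\tau]$ is executable at no other state of the $n$-cell of $s_n$.
The other members of the product cell are the pairs $(s',[\tau\theta])$ and
$(s',[\tau\theta]^*)$, where $s'\sim_ns_n$ has type $\theta$. They lie in
$G$, and both kinds occur, as we may take $s'=s_n$. So the cell is sent onto
$W_n$.

The map is therefore a bounded morphism on a generated submodel containing
the root.\qed
\end{proof}

\begin{proposition}\label{prop:reset}
For every $x\in\X\setminus E(Y)$, there is an $N$ with $f^N(x)=E(y_0)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:probe}, $x$ has a probe $s_0,\dots,s_n$ with an
illegal trace $\tau=\theta_0\dots\theta_n$. We show by induction on $n$ that
every model with such a probe reaches $E(y_0)$.

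If $n=0$, the action executed at the root is $\rho$. Send $(s,\tilde h)$ to
$h$ and $(s,\rho)$ to $v_0$. This is a bounded morphism to $E(y_0)$, since
each $\tilde h$ is executable everywhere and the relations of $x$ are
reflexive. So $f(x)=E(y_0)$.

Let $n\geq1$. In $x\otimes\Sigma$, put
$u_j=(s_j,[\theta_0\dots\theta_j])$ for $j\leq n$, and $u^*=(s_n,[\tau]^*)$.
Then $u_0,\dots,u_n$ is a probe along which $p$ alternates, and
$u_{n-1}\sim_{n-1}u^*$. We claim that
\[
u_j\vDash\neg\leaf\quad(0<j<n),\qquad u^*\vDash\leaf\wedge p.
\]
If $\leaf$ is an atom, this follows from the postconditions. In the other
case, $p$ takes both values in the $(j-1)$-cell and in the $j$-cell of
$u_j$. Further, $[\tau]^*$ makes $p$ true and is alone in its $i$-cell for
every agent $i$ other than $n-1$, so $p$ is constant on those cells of
$u^*$. This proves the claim.

Suppose a probe in a code had the same trace as $u_0,\dots,u_{n-1}$. It
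would alternate on $p$ and avoid leaves, so it would be $v_0,\dots,v_{n-1}$.
Its last state would satisfy $\dia_{n-1}(\leaf\wedge p)$, a formula of depth
at most $k+1$. But $p$ is false at $l_{n-1}$, the only leaf in $W_{n-1}$.
Hence $f(x)$ has a probe of length $n-1$ with an illegal trace.\qed
\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
Let $\X$ be the saturated $S5$ modal space for a finite set of at least two
agents and a finite, non-empty set $\Phi$ of atoms. For a system $(Y,T)$,
the following are equivalent.
\begin{enumerate}
\item $(Y,T)$ is zero-dimensional.
\item $(Y,T)$ has an absorbing embedding in $(\X,f)$ for some clean map $f$.
\item $(Y,T)$ embeds in some system provided by the Klein--Rendsvig theorem,
for some compact modal logic.
\end{enumerate}
In 2, $f$ can be induced by an $S5$ action model with preconditions of modal
depth at most $3$, and at most $1$ if $|\Phi|\geq3$. For any given
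$y_0\in Y$, it can be chosen so that every orbit starting outside the copy
of $Y$ passes through the image of $y_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:E} and Propositions~\ref{prop:shift} and~\ref{prop:reset}
show that 1 implies 2, with the additional properties. As $S5$ is compact, 2
implies 3. Every Stone topology has a basis of clopen sets, so 3
implies~1.\qed
\end{proof}

\begin{corollary}\label{cor:main}
Let $\X$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item Every $h\in[0,\infty]$ is the entropy of a clean map on $\X$.
\item Every non-empty metrizable Choquet simplex is affinely homeomorphic to
the set of invariant probability measures of a clean map on $\X$.
\item Every ergodic automorphism of a non-atomic standard probability space
is measurably isomorphic to a uniquely ergodic clean map on $\X$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each statement is known with ``zero-dimensional system'' in place of ``clean
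map on $\X$''. For the first, take a point, the $\beta$-shifts and the shift
over a Cantor alphabet. The second is due to Downarowicz \cite{Down}, and
the third is the Jewett--Krieger theorem \cite{Jewett,Krieger}. Apply
Theorem~\ref{thm:main} and Proposition~\ref{prop:transfer}.\qed
\end{proof}

\begin{remark}\label{rem:sharp}
The assumptions on agents and atoms are necessary. With no atoms, or with
one agent and finitely many atoms, $\X$ is finite. With infinitely many
atoms, a clean map in the sense of \cite{KR17} has finitely many executable
designated actions, each changing finitely many atoms. Some atom then never
changes at the root, so no single point absorbs all orbits. Depth $1$ cannot
be lowered either: a clean map with Boolean preconditions preserves each
$\equiv_n$, and so contains only equicontinuous systems. Finally, infinite
action models are needed, since finite ones give only countably many
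entropies.
\end{remark}

\section{Finite Clean Maps}\label{sec:finite}

If absorption is not required, a single finite action model without
postconditions suffices. Let
$\eta=\bigwedge_{i=0,1}(\dia_ip\wedge\dia_i\neg p)$ say that neither agent
$0$ nor agent $1$ knows whether $p$. The \textbf{announcement whether
$\eta$} has two actions, with preconditions $\eta$ and $\neg\eta$. Both are
designated, and each is alone in its cells. Announcements are known to
produce arbitrary sequences of truth values along single orbits, see
\cite[Prop.~7]{ADW18} and \cite[Thm.~28]{Yamada}. The next result realizes
entire systems. It uses the familiar device of chains that an announcement
shortens by one state per round, cf.~\cite{MM05}.

\begin{proposition}\label{prop:pal}
Every zero-dimensional system $(Y,T)$ embeds in $\X$ under the announcement
whether $\eta$.
\end{proposition}

\begin{proof}
In this proof, agents are read modulo $2$. Take states $v_n$,
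$n\in\mathbb Z$, with root $v_0$ and $p$ true for odd $n$. Put $v_n$ and
$v_{n+1}$ in a cell $C_n$ owned by $n$. A \emph{fuse} of length $j$ at $C_n$
consists of new states $u_0,\dots,u_j$ along which $p$ alternates, with
$u_0$ added to $C_n$ and with cells $\{u_a,u_{a+1}\}$ owned by $n+a+1$. It
is \emph{positive} if $u_0\vDash p$, and \emph{negative} otherwise. Obtain
$P(y)$ by attaching to each $C_n$ with $n\geq0$ one negative fuse of every
finite length, one infinite positive fuse, and one positive fuse of length
$j$ for each $j$ with $T^jy\in U_{n+1}$. All other atoms are false.

The formula $\eta$ fails exactly at the last states of the finite fuses.
Deleting them gives a model isomorphic to $P(Ty)$. So the announcement sends
$P(y)$ to $P(Ty)$.

Suppose $T^jy$ and $T^jy'$ agree on membership in $U_{n+1}$ for all
$j,n\leq r$. Cut both models down to the states within $r$ steps of $v_0$.
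The results differ only in the number of duplicates of the truncated
infinite fuses, and so are bisimilar. Thus $P(y)\equiv_rP(y')$, and $P$ is
continuous.

The formula $\dia_i(\neg p\wedge\eta)\wedge\dia_i(\neg p\wedge\neg\eta)$
holds exactly on the $i$-cells $C_n$ with $n\geq0$, since no other cell has
two $\neg p$-states. Its conjunction $\mu$ over $i=0,1$ therefore holds
exactly at $v_1,v_2,\dots$. So $v_0,\dots,v_n$ is the only walk from $v_0$
with agents $0,\dots,n-1$ that changes $p$ and enters a $\mu$-state at every
step. Moreover, $v_n\vDash\dia_n(p\wedge\neg\eta)$ iff $y\in U_{n+1}$. Hence
a formula expresses in $P(y)$ that $y\in U_{n+1}$, and $P$ is injective.\qed
\end{proof}

By Remark~\ref{rem:sharp}, controlling \emph{all} orbits with a finite
action model requires a restriction on $(Y,T)$. We use Hochman's
\cite{Hochman}, under which he realized systems, up to an extension and a
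dynamically trivial part, on limit sets of multidimensional cellular
automata.

\begin{definition}
An \textbf{invertible effective system} is a non-empty set
$Y\subseteq\{0,1\}^{\mathbb N\times\mathbb Z}$ with the shift
$(Ty)(n,j)=y(n,j+1)$, such that $TY=Y$ and the complement of $Y$ is the
union of a recursively enumerable family of cylinders.
\end{definition}

Fix such a system, with $U_{n+1}=\{y:y(n,0)=1\}$ for $n\geq0$, and let
$I=\{0,1\}$. A finite action model cannot look up whether a trace is legal,
but it can start a computation in every round. These computations remain in
the model. We therefore also move all old material away from the root, so
that what is seen near the root eventually depends on the encoded point
alone.

The computations are those of trellis automata \cite{CGS}, a form of
cellular automata. Other simulations of cellular automata by product update
appear in \cite{LPS18}. A binary operation $F$ acts on words by
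\[
F(c_0\dots c_n)=F(c_0,c_1)F(c_1,c_2)\dots F(c_{n-1},c_n).
\]
Given a set of accepting symbols, a word of length $n+1\geq2$ is
\textbf{accepted} if its image under $F^n$ is accepting. The following is
standard.

\begin{lemma}\label{lem:trellis}
Let $A$ be a finite alphabet, $\#\notin A$, and let $L\subseteq A^+$ be
recursively enumerable. There are a finite set $B$ of new symbols, some of
them accepting, and $F:(A\cup\{\#\}\cup B)^2\to B$ such that every accepted
word over $A\cup\{\#\}$ lies in $\#^+L\#^+$, and for every $w\in L$, some
$\#^rw\#^r$ is accepted.
\end{lemma}

\begin{proof}
Take a cellular automaton of radius one that, started on
$\cdots\#\#w\#\#\cdots$, puts a head on the first letter of $w$ and runs a
Turing machine accepting $L$. Two applications of $F$ perform one step of
it, the first merely forming pairs. A second component of the symbols in $B$
records whether an accepting head has occurred in the computation of that
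symbol. A third stores the last letter of the input factor on which the
symbol depends, and the state reached on that factor by a deterministic
automaton for $\#^+A^+\#^+$. Each component is determined by the two
arguments of $F$. A symbol is accepting if the last two components report
success. On $\#^rw\#^{r'}$, all simulated entries belong to the true
evolution of the cellular automaton, and any given entry is simulated once
$r$ and $r'$ are large.\qed
\end{proof}

We use the codes over the three \textbf{code atoms} $p,\leaf,\tooth$. For
the rest of this section, a type is a $1$-type in these atoms. In a code,
only $v_0$ satisfies
$\neg\leaf\wedge\neg\tooth\wedge\dia_0\leaf\wedge\dia_1\tooth$, so only the
root has a legal type. With $p_1=p$ and $p_0=\neg p$, put
\[
\psi=(\neg\leaf\wedge p)\vee\Big(\leaf\wedge\bigvee_{i=0,1}
\dia_i\big(\tooth\wedge p_i\wedge\dia_{1-i}(\leaf\wedge p)\big)\Big).
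\]
If $i$ owns $D_{n,j}$, then $\tooth\wedge p_i$ singles out $t_{n,j+1}$ in
it. So redefining $p$ by $\psi$ turns $E(y)$ into $E(Ty)$.

Every array in $\{0,1\}^{\mathbb N\times\mathbb Z}$ determines a model on
the comb. The arrays whose model has a probe with trace $\tau$ form a clopen
set computable from $\tau$. The word $\tau$ is illegal iff this set misses
$Y$, which is semi-decidable by compactness. Hence
\[
L=\{(\theta_0,0)(\theta_1,1)\dots(\theta_n,n\bmod2):
\theta_0\text{ is legal and }\theta_0\dots\theta_n\text{ is illegal}\}
\]
is recursively enumerable. Apply Lemma~\ref{lem:trellis} to it. The
\textbf{input letters} are the pairs $(\theta,i)$ and $(\#,i)$, and the
\textbf{work letters} are the pairs $(b,i)$ with $b\in B$. In each case
$i\in\{0,1\}$ is the \textbf{parity}. Let $F$ act on letters by ignoring
the parity attached to $\#$ and to members of $B$, and by giving its value
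the parity of its second argument.

Let $\Phi$ consist of the code atoms, two atoms $\dat$ and $\alarm$, and
enough storage atoms to store a work letter. If all storage atoms are false,
no letter is stored. In codes, $\dat$ is true everywhere and the other new
atoms are false. Write $\varphi^{\dat}$ for the relativization of $\varphi$
to \textbf{data states}, i.e., to those satisfying $\dat$. Define
\[
\chi_{(\theta,i)}=\dat\wedge\theta^{\dat},\qquad\chi_{(\#,i)}=\dat,\qquad
\chi_{(b,i)}=\neg\dat\wedge\text{``$(b,i)$ is stored''}.
\]
A \textbf{work state} is one satisfying some $\chi_{(b,i)}$ with $b\in B$.

We first define an auxiliary action model $\Sigma_0$. Its postconditions
make false every atom not mentioned.
\begin{itemize}
\item For each valuation $c$ of $(p,\leaf,\tooth)$ there is a designated
\textbf{data action}. Its precondition says that $\dat$ holds and that
$(\psi^{\dat},\leaf,\tooth)$ have the values $c$. It gives the code atoms
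the values $c$ and makes $\dat$ true.
\item For letters $\beta,\gamma$ of parities $i,1-i$, both input letters or
both work letters, there is a \textbf{step action}
$\langle\beta,\gamma\rangle$ with precondition
$\chi_\gamma\wedge\dia_i\chi_\beta$. It stores $F(\beta,\gamma)$, and makes
$\alarm$ true iff that letter is accepting.
\item There are an action $\iota$ with precondition $\dat$, an action
$\kappa$ with precondition $\top$, and for each letter $\beta$ an action
$\lambda_\beta$ with precondition $\top$.
\end{itemize}
The data actions form a $1$-cell, and together with $\iota$ a $0$-cell. For
$\beta$ of parity $i$, the $i$-cell $Q_\beta$ consists of $\lambda_\beta$
and all step actions in which $\beta$ occurs. The $i$-cell of $\kappa$
consists of $\kappa$, all $\lambda_\beta$ with $\beta$ of parity $1-i$, and,
if $i=1$, $\iota$. Each action thus lies in exactly one cell of each agent.

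For a model $x\vDash\dat$, put $g(x)=x\otimes\Sigma_0$. Let $x^\circ$ be the
submodel of states reachable from the root through data states. Say that $x$
\textbf{displays} $y$ if $x^\circ$ is bisimilar to $E(y)$ in the code atoms.
In these atoms, the data states of $g(x)$ form a copy of those of $x$, with
$p$ redefined by $\psi$. So if $x$ displays $y$, then $g(x)$ displays $Ty$.
Also, if $x$ is connected, so is $g(x)$: the states $(s,\kappa)$ form a copy
of the frame of $x$, and each $(s,\sigma)$ reaches $(s,\kappa)$, if
necessary through $(s,\iota)$ or some $(s,\lambda_\beta)$.

\begin{lemma}\label{lem:alarm}
No $g^n(E(y))$ has an $\alarm$-state. If the root of $x^\circ$ has a legal
type but $x$ displays no point of $Y$, then some $g^n(x)$ has an
$\alarm$-state.
\end{lemma}

\begin{proof}
A \emph{run} is a sequence $(s_0,\beta_0),\dots,(s_r,\beta_r)$ such that
$s_j\vDash\chi_{\beta_j}$, the parities alternate, $s_j\sim_is_{j+1}$ for
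$i$ the parity of $\beta_j$, and the letters are all input letters or all
work letters. Its word is $\beta_0\dots\beta_r$. We claim that the words of
the work runs in $g(x)$ are exactly the $F(u)$, where $u$ is the word of a
run in $x$ with $r\geq1$.

Given a run in $x$, the states $(s_j,\langle\beta_{j-1},\beta_j\rangle)$,
$1\leq j\leq r$, carry the required work run. Conversely, let the states
$(s_j,\langle\alpha_j,\beta_j\rangle)$, $1\leq j\leq r$, carry a work run.
The step from $j$ to $j+1$ is taken by the owner of $Q_{\beta_j}$, so
$\beta_j$ occurs in $\langle\alpha_{j+1},\beta_{j+1}\rangle$. By parity,
$\alpha_{j+1}=\beta_j$. The precondition of the first action supplies a
state $s_0$ for $\beta_0=\alpha_1$. This gives a run in $x$ and proves the
claim.

An $\alarm$-state of $g^n(E(y))$ carries a one-letter work run with an
accepting letter. As $E(y)$ has no work states, repeated use of the claim
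yields an input run with an accepted word in some $g^j(E(y))$. This word has
a factor in $L$, and the data states of $g^j(E(y))$ form a copy of
$E(T^jy)$. The factor starts with a legal type, hence at the root, and with
agent $0$. It thus gives a probe with an illegal trace in a code, which is
impossible.

Under the assumptions of the second statement,
Proposition~\ref{prop:probe} gives a probe in $x^\circ$ with an illegal
trace. It carries an input run with word in $L$. Add stationary steps
carrying $\#$ at both ends to obtain an input run with an accepted word. By
the claim, some $g^n(x)$ with $n\geq1$ stores an accepting letter, and so
has an $\alarm$-state.\qed
\end{proof}

\begin{lemma}\label{lem:forget}
If $x$ displays $y$, then $g^n(x)\equiv_ng^n(E(y))$ for all $n\geq1$.
\end{lemma}

\begin{proof}
Let $G_n$ be the set of states of $g^n(x)$ that descend from states of
$x^\circ$. We show by induction on $n$:
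\begin{enumerate}
\item[(a)] The submodel on $G_n$ is $g^n(x^\circ)$.
\item[(b)] $G_n$ contains all data neighbors of its data states and all work
neighbors of its work states.
\item[(c)] $G_n$ contains all states within $n$ steps of any of its data
states.
\end{enumerate}
For $n=0$ this is clear, as $G_0$ has no work states. Assume it for $n$.
Preconditions inspect other states only by moving from data states to data
states or from work states to work states. By (b), their values on $G_n$ are
the same in $g^n(x)$ as in the submodel. This gives (a) for $n+1$.

Adjacent data states of $g^{n+1}(x)$ come from adjacent data states.
Adjacent work states have step actions in a common $Q_\beta$. They come from
adjacent data states if $\beta$ is an input letter, and from adjacent work
states otherwise. This gives (b).

Take a walk of $n+1$ steps from a data state of $G_{n+1}$. Its first step
leads to some $(s,\sigma)$ with $\sigma$ a data action or $\iota$. So $s$ is
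a data state, and $s\in G_n$ by (b). The remaining $n$ steps project to a
walk from $s$, which ends in $G_n$ by (c). This gives (c) for $n+1$.

By (a) and (c), $g^n(x)\equiv_ng^n(x^\circ)$. On models consisting of data
states, the preconditions depend on the code atoms only, and the
postconditions overwrite all atoms. So $g(x^\circ)$ is bisimilar to
$g(E(y))$, and product update preserves bisimilarity.\qed
\end{proof}

\begin{theorem}\label{thm:finite}
Let $(Y,T)$ be an invertible effective system, and let $Y^*$ be this system
with one isolated fixed point added. There are a finite set of atoms and a
finite $S5$ action model for two agents whose clean map $f$ admits an
attracting embedding of $Y^*$ in $(\X,f)$.
\end{theorem}

\begin{proof}
Let $\near$ say that there is an $\alarm$-state within three steps, and put
\[
\ok=\dat\wedge\neg\near\wedge\bigvee\{\theta^{\dat}:\theta\text{ legal}\}.
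\]
Modify $\Sigma_0$ as follows. Split $\kappa$ into $\kappa^+$ and $\kappa^-$,
with preconditions $\near$ and $\neg\near$, and let $\kappa^+$ make $\alarm$
true. Split each data action by adding the conjunct $\ok$ or $\neg\ok$, and
designate only the former. In both cases the two halves stay in the cells of
the original. Finally, add two actions that make all atoms false and form a
cell for both agents. One has precondition $\neg\ok$ and is designated. The
other has precondition $\top$. The result induces a finite clean map $f$.

Let $*$ be the one-state model with all atoms false. If $x\nvDash\ok$, then
$f(x)=*$. In particular, $*$ is fixed. If $x\vDash\ok$ and $x$ has no
$\alarm$-state, then $g(x)$ represents $f(x)$.

\emph{Alarms lead to $*$.} Let $s_0,\dots,s_r$ be a walk from the root to an
$\alarm$-state. If $x\vDash\ok$, then $r>3$. In the product, the root is
then followed by the walk
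\[
(s_0,\iota),\ (s_0,\kappa^\pm),\ (s_1,\kappa^\pm),\ \dots,\ (s_{r-3},\kappa^+),
\]
with the executable signs. It reaches an $\alarm$-state in $r-1$ steps. By
induction, the orbit of $x$ reaches $*$.

\emph{The embedding.} By Lemma~\ref{lem:alarm}, $g^n(E(y))$ represents
$f^n(E(y))$ for all $n$. Put $e_n(y)=f^n(E(T^{-n}y))$. As
$g^j(E(T^{-n-j}y))$ displays $T^{-n}y$, Lemma~\ref{lem:forget} gives
$e_{n+j}(y)\equiv_ne_n(y)$ for $n\geq1$. So the continuous maps $e_n$
converge uniformly to a continuous map $e$, with $e(y)\equiv_ne_n(y)$. From
$f\circ e_n=e_{n+1}\circ T$ we get $f\circ e=e\circ T$. Each
$g^n(E(T^{-n}y))$ displays $y$. Hence $e(y)\vDash\dat\wedge\varphi^{\dat}$
for every formula $\varphi$ in the code atoms that holds in $E(y)$. So
$e(y)\neq*$, and $e$ is injective by Lemma~\ref{lem:E}. Extend $e$ by
sending the added fixed point to $*$.

\emph{Attraction.} Suppose the orbit of $x$ never reaches $*$, and choose
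$x$ connected. By induction, each $g^n(x)$ is connected, represents
$f^n(x)$, satisfies $\ok$ and has no $\alarm$-state. By
Lemma~\ref{lem:alarm}, $x$ displays some $y$. By Lemma~\ref{lem:forget},
$f^n(x)\equiv_nf^n(E(y))=e_n(T^ny)\equiv_ne(T^ny)$ for all $n\geq1$.\qed
\end{proof}

A real number is $\Sigma_2$ if it equals $\sup_a\inf_bq_{a,b}$ for a
computable family of rationals. The finite entropies of invertible effective
systems are exactly the non-negative $\Sigma_2$ reals (Hochman
\cite{Hochman}; see \cite[Thm.~21]{GHRS}). Moreover, a computable map on
Cantor space has $\Sigma_2$ entropy on every invariant effectively closed
set on which its entropy is finite \cite[Thm.~15]{GHRS}.

\begin{corollary}
A real number $h\geq0$ is the entropy of a finite clean map on the saturated
two-agent $S5$ space, for some finite set of atoms, if and only if $h$ is
$\Sigma_2$.
\end{corollary}

\begin{proof}
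Sufficiency follows from Hochman's theorem, Theorem~\ref{thm:finite} and
Proposition~\ref{prop:transfer}. For necessity, identify $\X$ with the set
of maximal $S5$-consistent theories, which is effectively closed in
$\{0,1\}^{\mathcal L}$. For a finite action model, the reduction axioms
\cite{BEK06} compute from $\varphi$ a formula $\varphi'$ such that
$f(x)\vDash\varphi$ iff $x\vDash\varphi'$. So $f$ is the restriction of a
computable map on $\{0,1\}^{\mathcal L}$.\qed
\end{proof}

\section{Transience in the Behavior of Clean Maps}\label{sec:transient}

We return to the general setting of Section~\ref{sec:spaces}. One might hope
to improve Theorem~\ref{thm:main} to a conjugacy with all of $\X$ when $Y$
is a Cantor set, or at least to bound the time needed to enter the copy of
$Y$. Both fail, because clean maps locally preserve an order.

Following \cite{HL01}, call a formula \textbf{$i$-objective} if it is a
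Boolean combination of atoms and of formulas $\dia_j\varphi$ with $j\neq i$.
Write $x\sqsubseteq x'$ if $x\equiv_0x'$ and, for all $i$ and all
$i$-objective $\varphi$, $x\vDash\dia_i\varphi$ implies
$x'\vDash\dia_i\varphi$.

\begin{lemma}\label{lem:order}
The relation $\sqsubseteq$ is a closed partial order on $\X$. For every
clean map $f$ there is a $b$ such that $x\sqsubseteq x'$ and $x\equiv_bx'$
imply $f(x)\sqsubseteq f(x')$.
\end{lemma}

\begin{proof}
Closedness, reflexivity and transitivity are immediate. We use the following
observation. If $x\equiv_nx'$ and $\varphi$ has depth at most $n$, then one
$i$-objective formula is equivalent to $\varphi$ throughout the $i$-cells of
both roots. To find it, write $\varphi$ as a Boolean combination of atoms
and diamond formulas, and replace those beginning with $\dia_i$ by their
common truth value at the roots. If $x\sqsubseteq x'\sqsubseteq x$, the
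observation shows that $x\equiv_nx'$ implies $x\equiv_{n+1}x'$. This gives
antisymmetry.

Let $b$ bound the depth of the preconditions of an action model for $f$, up
to equivalence. Define $\varphi_\sigma$, true at $s$ iff $\varphi$ is true
at $(s,\sigma)$, as usual. Atoms are replaced according to the
postcondition, the translation commutes with Boolean connectives, and
$(\dia_j\varphi)_\sigma$ is the disjunction of the formulas
$\dia_j(pre(\tau)\wedge\varphi_\tau)$ over all $j$-successors $\tau$ of
$\sigma$. The translation adds at most $b$ to the depth, so the disjunction
is finite up to equivalence. It preserves $i$-objectivity.

Let $x\sqsubseteq x'$ and $x\equiv_bx'$. The same designated action $\sigma$
is executed at both roots, so $f(x)\equiv_0f(x')$. If
$f(x)\vDash\dia_i\varphi$ with $\varphi$ $i$-objective, then
$x\vDash\dia_i(pre(\tau)\wedge\varphi_\tau)$ for some $i$-successor $\tau$
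of $\sigma$. By the observation, $pre(\tau)$ may be replaced here, in both
models, by one $i$-objective formula. So $x'$ satisfies the same formula,
and $f(x')\vDash\dia_i\varphi$.\qed
\end{proof}

\begin{lemma}\label{lem:zigzag}
Let $x\equiv_nx'$. There are points $z_a\equiv_nx$, for
$a\in\frac12\mathbb Z$, such that $z_a\sqsubseteq z_{a\pm1/2}$ for all
integers $a$. Along the integers, $z_a\to x$ as $a\to-\infty$ and
$z_a\to x'$ as $a\to\infty$.
\end{lemma}

\begin{proof}
For $a\in\mathbb Z$, let $M_a$, with root $r_a$, be $x$ if $a\leq0$ and $x'$
otherwise. Form a model whose states are the triples $(a,w,c)$ with
$w\in M_a$ and $c\in\{a-\frac12,a,a+\frac12\}^I$, where $c_i=a$ unless
$w\sim_ir_a$. Give $(a,w,c)$ the valuation of $w$. Let
$(a,w,c)\sim_i(a',w',c')$ iff $c_i=c_i'$ and, in case this value is an
integer, $w\sim_iw'$.

An $i$-cell with $c_i=a$ projects onto an $i$-cell of $M_a$. The $i$-cell
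with $c_i=a+\frac12$ projects onto the union of the $i$-cells of $r_a$ and
$r_{a+1}$. As these roots agree up to depth $n$, induction on formulas shows
that $(a,w,c)$ and $w$ agree up to depth $n$.

Let $z_a$ and $z_{a+1/2}$ be this model with root $(a,r_a,c)$, where $c$ is
constantly $a$ or constantly $a+\frac12$, respectively. The latter root has
the same valuation and the same cells as $(a+1,r_{a+1},c)$. Take a state in
the $i$-cell of the root of $z_a$ and change $c_i$ to $a\pm\frac12$. The
result lies in the $i$-cell of the root of $z_{a\pm1/2}$. It has the same
valuation and the same $j$-cells for $j\neq i$, so it satisfies the same
$i$-objective formulas. Hence $z_a\sqsubseteq z_{a\pm1/2}$.

One step changes the first coordinate by at most one. For $a\leq-r$, the
states within $r$ steps of the root of $z_a$ are therefore the same as in
the model built from the pair $x,x$. There the induction above works for
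every depth. So $z_a\equiv_rx$. Likewise, $z_a\equiv_rx'$ for $a>r$.\qed
\end{proof}

The \textbf{dyadic odometer} is the map $z\mapsto z+1$ on the Cantor set of
$2$-adic integers.

\begin{theorem}\label{thm:odometer}
Let $\X$ be as in Theorem~\ref{thm:main}. For no clean map $f$ on $\X$ is
the restriction of $f$ to $\bigcap_nf^n(\X)$ conjugate to the dyadic
odometer. In particular, the odometer is not conjugate to any $(\X,f)$, and
no embedded copy of it contains $f^N(\X)$ for any $N$.
\end{theorem}

\begin{proof}
Suppose otherwise, and identify $Z=\bigcap_nf^n(\X)$ with the odometer. By
compactness, every neighborhood of $Z$ contains $f^n(\X)$ for all large $n$.

We first show that $f$ is equicontinuous. Non-empty closed subsets of
zero-dimensional compact metrizable spaces are retracts, so there is a
continuous retraction $R:\X\to Z$. Given $b$, choose $j$ such that points of
$Z$ congruent modulo $2^j$ agree up to depth $b$. The set of $x$ with
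\[
x\equiv_bR(x)\qquad\text{and}\qquad R(f(x))=R(x)+1\pmod{2^j}
\]
is a neighborhood of $Z$, so it contains $f^N(\X)$ for some $N$. By uniform
continuity, choose $b'$ such that $x\equiv_{b'}x'$ implies
$f^n(x)\equiv_bf^n(x')$ for $n\leq N$, and also that $R(f^N(x))$ and
$R(f^N(x'))$ are congruent modulo $2^j$. The congruence persists at all
later times. Hence $x\equiv_{b'}x'$ implies $f^n(x)\equiv_bf^n(x')$ for
all~$n$.

By the Arzel\`a--Ascoli theorem, a subsequence of $(f^{2^j})_j$ converges
uniformly to a continuous map $q$. It takes values in $Z$ and is the
identity on $Z$.

Now take $b$ from Lemma~\ref{lem:order}, and $b'$ as above. Let
$x\sqsubseteq x'$ and $x\equiv_{b'}x'$. By induction,
$f^n(x)\sqsubseteq f^n(x')$ for all $n$. As the order is closed,
$q(x)+n\sqsubseteq q(x')+n$ for all $n$. Put $c=q(x')-q(x)$. Orbits are
dense in $Z$, so $z\sqsubseteq z+c$ for every $z\in Z$. Thus
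$z\sqsubseteq z+c\sqsubseteq z+2^jc$ for all $j$. Since $z+2^jc\to z$,
closedness and antisymmetry give $c=0$.

So $q$ is constant along the sequences of Lemma~\ref{lem:zigzag} with
$n=b'$. By continuity, it is constant on each $b'$-type. Then $Z=q(\X)$ is
finite, a contradiction. The last sentence of the theorem follows because
the odometer is surjective.\qed
\end{proof}

\section{Discussion and Open Questions}\label{sec:discussion}

By Theorem~\ref{thm:main}, zero-dimensionality is the only general
constraint on the limit behavior of clean maps. A statement about limit
sets, recurrent points, invariant measures or entropy, taken up to
conjugacy, that holds for all clean maps on two-agent, one-atom $S5$ holds
for all zero-dimensional systems. Stronger conclusions of this kind require
restrictions on the action model or on the initial models.\smallskip

Theorem~\ref{thm:odometer} shows that the systems $(\X,f)$ do have further
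structure once transient points are counted. We have not classified them up
to conjugacy. The order $\sqsubseteq$ is a natural starting point for doing
so.\smallskip

Some parameters remain open. We do not know whether preconditions of depth
one suffice in Theorem~\ref{thm:main} when there is a single atom. Nor do we
know whether Theorem~\ref{thm:finite} holds with a fixed set of atoms,
without the added fixed point, or for non-invertible systems. Both
constructions use postconditions. Without them the valuation of the root
never changes, so the corresponding question has to be asked for one root
valuation at a time.\smallskip

Finally, Proposition~\ref{prop:probe} relies on walks that stand still and
turn back. Neither is generally possible in models of belief. It would be
interesting to know which systems have absorbing embeddings when $S5$ is
replaced by $KD45$.

\end{document}
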